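\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\past}{\mathord{\downarrow}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}

\begin{document}

\title{Distributed Equilibria in Sound Deterministic Negotiations:\\ Existence and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Negotiations are a model of concurrency whose primitive is a joint choice by several agents. Esparza and Hoffmann solved two-player termination games on sound deterministic negotiations in polynomial time, and asked about games with several players and quantitative objectives. We study such games on sound deterministic negotiations. Costs are additive natural numbers, non-termination has infinite cost, and strategies are pure and see only their causal past. We show that there is always a profile that is subgame perfect under every scheduler. Then we show that it is undecidable whether some such equilibrium meets given cost bounds, already for two agents, two players and positive costs. For positive costs the problem is decidable if no two cycles are concurrent. Finally, if the players are the agents and each atom is controlled by one of its parties, the same problem for terminating sequential equilibria is NP-complete in the size of the negotiation.
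\end{abstract}

\section{Introduction}

Negotiations were introduced by Esparza and Desel \cite{negI,negII}. A negotiation is built from \emph{atoms}, at which a set of agents meet and choose an outcome. The outcome tells each of them where to go next, and atoms with disjoint sets of agents run concurrently. The state space can be exponentially larger than the negotiation. Nevertheless, many questions can be answered in polynomial time for negotiations that are deterministic and \emph{sound}, which in particular means that they can always be completed \cite{EKMW,EMW}.

Esparza and Hoffmann \cite{EH} showed that this includes the question whether one player can force termination against another. They found that the scheduler is irrelevant and that local strategies suffice. They closed by asking about quantitative objectives, games with more players, and the payoffs that coalitions can obtain.

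In this paper every player has its own costs, and every player prefers any agreement to an endless negotiation. We look for pure \emph{distributed} strategies, where a decision depends only on its causal past. They should form a subgame-perfect equilibrium whatever the scheduler does: after no history may a player gain by deviating. A decision must then be optimal for everything that may have happened concurrently. Such equilibria can fail to exist if either soundness or determinism is dropped, and all our theorems assume both.

Our first result is that an equilibrium always exists (Theorem~\ref{thm:exist}). It is assembled from equilibria of graph games whose vertices are atoms. For the majority-controlled coalition games of \cite{EH}, and for games in which only concluding outcomes carry costs, the construction takes polynomial time.

Our second result is that the scheduler, harmless in the zero-sum game, makes it impossible to compute what equilibria can achieve. It is undecidable whether some equilibrium meets given cost bounds (Theorem~\ref{thm:undec}). This holds for two agents and two players, on negotiations consisting of two independent loops followed by a single offer. The best total cost of an equilibrium cannot be approximated within any constant factor, and some bounds are met only by uncomputable equilibria. The two loops are needed: for positive costs, the problem is decidable without concurrent cycles (Theorem~\ref{thm:dec}).

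Our third result concerns games whose players are the agents, each atom being controlled by one of its parties. Suppose that a decision need only be optimal given what the agent knows, as in a sequential equilibrium, and that the profile must terminate after every history. Then the problem is NP-complete, with any number of agents and of concurrent cycles (Theorem~\ref{thm:np}).

\paragraph*{Related work.}
For quantitative reachability games on graphs, subgame-perfect equilibria exist \cite{BBDG}, and the problem with cost bounds is PSPACE-complete \cite{BBGRB}. We borrow from \cite{Flesch,BBGRB} the idea of describing equilibrium plays by a bound at each vertex, and from \cite{Abreu} the idea of switching to a punishing play after a deviation. Our lemma on graph games is a variant of these arguments.

The structural facts of Lemma~\ref{lem:structure} are essentially due to Esparza, Muscholl and Walukiewicz \cite{EMW}, who use them to analyze a negotiation by induction on sets of parties. Our existence proof follows the same hierarchy.

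Gutierrez and Wooldridge \cite{GW} define non-zero-sum games on event structures and characterize classes of games, payoffs and strategies for which equilibria exist. We work with finitely presented cyclic systems and ask algorithmic questions. Optimality against every unobserved history is the requirement behind belief-free equilibria \cite{EHO}. Sequential equilibria are due to Kreps and Wilson \cite{KW}.

Equilibrium problems are known to be undecidable with chance moves \cite{UW}, and with partial observation and more than two players \cite{FGR}. Control with causal memory is undecidable in general \cite{Gimbert}, but decidable for tree architectures \cite{GGMW}, and so for two processes. Our undecidability result holds for two processes, without chance moves, and with all information revealed when the processes meet.

\section{Negotiations: Syntax and Semantics}

We recall the deterministic case of the definitions of \cite{negI,EH}. Fix a finite set $A$ of \emph{agents}.

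\smallskip\noindent\textbf{Atoms and negotiations.}
An \emph{atom} $n$ has a nonempty set $P_n\subseteq A$ of \emph{parties} and a finite nonempty set $R_n$ of \emph{outcomes}. We also call the pair $(n,r)$ an outcome. A \emph{deterministic negotiation} consists of a finite set $N$ of atoms, distinct atoms $n_0,n_f\in N$ with $P_{n_0}=P_{n_f}=A$, and a transition function $\delta$. For $n\ne n_f$, $a\in P_n$ and $r\in R_n$, the value $\delta(n,a,r)$ is an atom of which $a$ is a party. We stop just before $n_f$ occurs, so its outcomes play no role.

\smallskip\noindent\textbf{Semantics.}
A \emph{marking} is a map $\vx\colon A\to N$. The markings $\vx_0$ and $\vx_f$ are constant with values $n_0$ and $n_f$. An atom $n\ne n_f$ is \emph{enabled} at $\vx$ if $\vx(a)=n$ for all $a\in P_n$. Then any $(n,r)$ can occur, and it moves each $a\in P_n$ to $\delta(n,a,r)$. By a \emph{sequence} from $\vx$ we mean a sequence of outcomes that can occur in this order. It is \emph{terminating} if it leads to $\vx_f$. A \emph{history} is a finite sequence from $\vx_0$, and a \emph{continuation} of a history is a sequence from the marking it reaches.

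\smallskip\noindent\textbf{Causality.}
The positions of a sequence are its \emph{events}. The \emph{causal order} is generated by putting $e$ below $e'$ whenever $e$ comes earlier and they share a party. We write $u\equiv w$ if $w$ arises from $u$ by swapping adjacent events with disjoint parties. We call $u$ a \emph{prefix} of $w$ if $w\equiv uv$ for some $v$.

Distinct enabled atoms have disjoint parties, so an enabled atom stays enabled until it occurs. This gives \emph{persistence}: if a finite sequence $w$ is maximal among the sequences over a given set of atoms, and an atom $n$ of this set is enabled at its start, then $w\equiv(n,r)w'$ for some $r$ and $w'$.

\smallskip\noindent\textbf{Soundness.}
A negotiation is \emph{sound} if each atom $n\neq n_f$ is enabled at some reachable marking, and $\vx_f$ can be reached from every reachable marking. Unless stated otherwise, all negotiations below are sound and deterministic.

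If $\rho$ selects one outcome of each atom, a \emph{$\rho$-sequence} is a sequence of selected outcomes. If $\mathcal Y$ is a family of sets of agents, a \emph{$\mathcal Y$-sequence} uses only atoms $n$ with $P_n\in\mathcal Y$. An atom or sequence is \emph{within} $Y$ if all its parties belong to $Y$. We give a short proof of the structural facts we need.

\begin{lemma}[cf.\ \cite{EMW}]\label{lem:structure}
In a sound deterministic negotiation the following hold.
\begin{enumerate}[(a)]
\item There is a selection $\rho$ such that no atom occurs twice in a $\rho$-sequence.
\item For each $n\neq n_f$, exactly one reachable marking $\vx_n$ enables $n$ and no other atom.
\item If $\mathcal Y$ is closed under subsets and $\vx$ is reachable, then all finite maximal $\mathcal Y$-sequences from $\vx$ lead to the same marking.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Among the terminating sequences that start at a reachable marking with an outcome of $n$, take a shortest one. Let $d(n)$ be its length and $\rho(n)$ its first outcome, and put $d(n_f)=0$. Each atom $\delta(n,a,\rho(n))$ is $n_f$ or occurs later in that sequence. So $d$ strictly decreases along the edges $n\to\delta(n,a,\rho(n))$, which proves (a).

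For reachable $\vx$, a maximal $\rho$-sequence from $\vx$ is finite, and it is terminating by soundness. Its set $Q$ of atoms determines $\vx$: the atom $\vx(a)$ is the atom of $Q$ with party $a$ and largest $d$, or $n_f$ if there is none. Moreover, let $S\subseteq\vx(A)$ contain all atoms enabled at $\vx$. Then $Q$ is the set of non-final atoms reachable from $S$ along the edges above. Indeed, all those atoms must occur, and each atom that occurs is enabled at $\vx$ or receives a party from an earlier one. We conclude:
\begin{quote}
($*$) Reachable markings $\vx,\vy$ are equal if some set $S\subseteq\vx(A)\cap\vy(A)$ contains all atoms enabled at either of them.
\end{quote}

(b) From a reachable marking enabling $n$, run $\rho$ on all other atoms as long as possible. Uniqueness follows from ($*$) with $S=\{n\}$.

(c) If $\mathcal Y$ consists of all subsets of a set $Y$, apply ($*$) to two end markings, with $S=\vx(A\setminus Y)$. In general, let $\nu(\vx)$ be the marking reached by running $\rho$ on the atoms $n$ with $P_n\in\mathcal Y$ as long as possible. By persistence it does not depend on the order. Suppose that an outcome with party set $Y\in\mathcal Y$ leads from $\vx$ to $\vx'$. By the special case, maximal $\rho$-sequences within $Y$ lead from $\vx$ and from $\vx'$ to the same marking. Hence $\nu(\vx)=\nu(\vx')$. So every finite maximal $\mathcal Y$-sequence from $\vx$ ends in $\nu(\vx)$.
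\end{proof}

\section{Multi-Player Games on Negotiations}

A \emph{game} consists of a negotiation, a finite set of \emph{players}, a player owning each atom, and a cost $c_p(n,r)\in\Nat$ for each player $p$ and outcome $(n,r)$. The cost vector $c(w)$ of a finite sequence is the sum over its events. A play that does not terminate costs every player $\infty$. The game has \emph{positive costs} if all $c_p(n,r)\ge1$. It is \emph{individual} if the players are the agents and each atom is owned by one of its parties. Numbers are given in binary.

Let a history $h$ enable $n$. The \emph{causal past} $h\past n$ consists of the events of $h$ that lie below an occurrence of $n$ appended to $h$. So $h\equiv(h\past n)u$, where no party of $n$ takes part in $u$. The pair $(h\past n,n)$, taken up to $\equiv$, is the \emph{decision point} of this occurrence.

A (distributed) \emph{profile} $\sigma$ assigns an outcome of $n$ to each decision point $(q,n)$. We write $\sigma(h,n)$ for its value at $(h\past n,n)$. An event \emph{follows} $\sigma$ if it has the assigned outcome, and a \emph{$\sigma$-continuation} consists of such events. By persistence and induction, the maximal $\sigma$-continuations of $h$ over any given set of atoms are all infinite, or all finite and equivalent. Let $V(h)$ be the cost vector of a maximal $\sigma$-continuation of $h$, with all entries $\infty$ if it does not terminate. This vector does not depend on the scheduler.

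\begin{definition}
A \emph{deviation} of player $p$ at a history $h$ is a terminating continuation $w$ of $h$ in which all events owned by other players follow $\sigma$. It is \emph{profitable} if $c_p(w)<V_p(h)$. The profile $\sigma$ is a (distributed subgame-perfect) \emph{equilibrium} if no player has a profitable deviation at any history.
\end{definition}

Since all histories and all orders of events are considered, this is ordinary subgame perfection, required under every scheduler. The usual one-step principle holds.

\begin{lemma}\label{lem:onestep}
A profile is an equilibrium iff for every history $h$, every atom $n$ enabled by $h$, its owner $p$, and every $r\in R_n$,
\begin{equation}\label{eq:one}
V_p(h)\le c_p(n,r)+V_p\bigl(h\,(n,r)\bigr).
\end{equation}
In that case $V$ is finite everywhere. If costs are positive, then $V$ is bounded by a number $B$ computable from the game.
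\end{lemma}

\begin{proof}
A violation of (\ref{eq:one}) gives a profitable deviation. Conversely, an event that follows $\sigma$ satisfies (\ref{eq:one}) with equality for every player. Summing along a deviation $w$ gives $V_p(h)\le c_p(w)$.

Now use induction on the length $k$ of a shortest terminating continuation of $h$. If $k=0$, then $V(h)=0$. Otherwise (\ref{eq:one}), applied to the first outcome of that continuation, shows that $V(h)$ is finite. If all costs lie between $1$ and $W$, then $V_p(h)$ also bounds the length of the $\sigma$-continuation. This gives the bounds $B_0=0$ and $B_k=W(W+B_{k-1})$. Finally, $k\le|N|$ by Lemma~\ref{lem:structure}(a).
\end{proof}

\begin{definition}
A profile \emph{meets} a vector $\theta$ of natural numbers if $V(\varepsilon)\le\theta$ componentwise. The \emph{threshold problem} asks, for a game and a vector $\theta$, whether some equilibrium meets $\theta$.
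\end{definition}

Two examples explain our assumptions. In both, agents $a$ and $b$ first choose bits $i$ and $j$, each on its own. In the first example $a$ then moves to an atom $m_i$ and $b$ moves to $m_j$, where $m_0$ and $m_1$ both need the two agents and lead to $n_f$. This negotiation is deterministic but not sound. Whichever bit is prescribed for $a$, it is wrong after $b$ has chosen the other one. In the second example $a$ becomes ready for both $m_{i0}$ and $m_{i1}$, and $b$ for both $m_{0j}$ and $m_{1j}$, as the general model of \cite{negI} allows. This negotiation is sound but not deterministic, and costs at the atoms $m_{ij}$ can express matching pennies. Neither game has an equilibrium.

\subsection{Coalitions}

In \cite{EH} a coalition controls the atoms at which it has a strict majority, and the remaining agents control the others. Giving each side a cost, for instance the sum of the costs of its members, yields a two-player \emph{coalition game}. In such a game, atoms with the same parties have the same owner.

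\section{Equilibria in Sound Deterministic Negotiations}

\begin{theorem}\label{thm:exist}
Every game on a sound deterministic negotiation has an equilibrium. The equilibrium can be chosen to be a computable function.
\end{theorem}

We begin with graphs. A \emph{graph game} is a finite directed multigraph with a sink $\bot$ reachable from every vertex, an owner for every other vertex, and a vector of natural numbers as the cost of each edge. A \emph{rule} assigns a next edge to every finite path that does not end in $\bot$, including the empty path at each vertex other than $\bot$. It is \emph{proper} if following it after any path leads to $\bot$. A proper rule is \emph{stable} if after no path the owner of the current vertex gains by taking another edge once and then following the rule.

\begin{lemma}\label{lem:graph}
Every graph game has a computable stable rule. Until the first deviation, this rule follows a fixed acyclic choice $\varphi$ of one edge per vertex.
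\end{lemma}

\begin{proof}
Let $\lambda$ assign a value in $\Nat\cup\{\infty\}$ to each vertex. A path to $\bot$ is \emph{admissible} if each nonempty suffix, starting at $v$ say, costs the owner of $v$ at most $\lambda(v)$. For an edge $e$ from $v$ to $v'$, let $U(e)$ be the supremum of $c_p(e\pi)$ over admissible paths $\pi$ from $v'$, where $p$ owns $v$.

We maintain $\lambda$ and an acyclic choice $\varphi$ such that $U(\varphi(v))\le\lambda(v)$ for all $v\neq\bot$. So putting an edge of $\varphi$ in front of an admissible path gives an admissible path. In particular, the $\varphi$-path from each vertex is admissible. Initially $\lambda=\infty$ and $\varphi$ is any acyclic choice.

Suppose there are an edge $e$ from $v$ to $v'$ and an admissible path $\pi$ from $v$ with $c_p(\pi)>U(e)$, where $p$ owns $v$. Set $\lambda(v):=U(e)$ and $\varphi(v):=e$. This strictly lowers $\lambda(v)$, and it preserves the inequalities because $U$ can only decrease. It also creates no cycle. Otherwise the old choice contains a path $\gamma$ from $v'$ to $v$. Then $\gamma\pi$ was admissible, and so $U(e)\ge c_p(e\gamma\pi)\ge c_p(\pi)$, a contradiction.

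Since $\lambda$ cannot decrease forever, the process stops. At that point, for every admissible $\pi$ from $v$ and every edge $e$ from $v$ to $v'$, some admissible $\pi'$ from $v'$ satisfies $c_p(e\pi')\ge c_p(\pi)$. The rule follows a current plan, initially the $\varphi$-path. If $e$ is taken against the remaining plan $\pi$, the new plan is the first such $\pi'$ in a fixed enumeration. This rule is computable and stable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Let $X$ range over the party sets of non-final atoms. An \emph{$X$-atom} has party set $X$. An atom is \emph{strictly within} $X$ if its party set is a proper subset of $X$. It is \emph{$X$-crossing} if it has parties both in and outside $X$. We use the same words for events.

\emph{The graphs.} After an outcome $(n,r)$ of an $X$-atom, call a maximal sequence of events strictly within $X$ an \emph{inner phase}. Finite inner phases exist by Lemma~\ref{lem:structure}(a). By part (c), the positions of the agents of $X$ after a finite inner phase depend only on $(n,r)$. The graph $G_X$ has the non-final $X$-atoms and $\bot$ as vertices, and one edge for each of their outcomes. The edge $(n,r)$ leads from $n$ to the $X$-atom enabled after the inner phase, or to $\bot$ if there is none. Following $\rho$ shows that $\bot$ is reachable from every vertex.

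\emph{The profile.} Let $\mu_X(h)$ be the sequence of $X$-events of $h$ that come after all its $X$-crossing events. Suppose that $h$ enables an $X$-atom $n$. After each event of $\mu_X(h)$, and up to the next one or the end of $h$, all events are strictly within $X$ or disjoint from $X$. The former constitute an inner phase, since afterwards all agents of $X$ are at one $X$-atom. So $\mu_X(h)$ is a path of $G_X$ ending in $n$, possibly the empty path at $n$. Given proper rules $\tau_X$ for the graphs $G_X$, put
\[
\sigma(h,n)=\tau_X(\mu_X(h)).
\]
Every event with a party in $X$ belongs to $h\past n$ and is causally comparable with every $X$-event. So $\sigma$ is a distributed profile.

\emph{Termination.} If $h$ enables an $X$-atom, call a maximal $\sigma$-continuation of $h$ within $X$ an \emph{$X$-block}. Suppose that $\mathcal Y$ is closed under subsets and that all $Y$-blocks with $Y\in\mathcal Y$ are finite. We can build a maximal $\sigma$-continuation over the atoms with party set in $\mathcal Y$ by concatenating blocks. By Lemma~\ref{lem:structure}(c), each block has the same effect on the marking as a nonempty $\rho$-sequence. So there are at most $|N|$ blocks, and the continuation is finite.

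We now use induction on $|X|$. By the previous paragraph, inner phases that follow $\sigma$ are finite. An $X$-block from $h$ consists of the edges by which $\tau_X$ continues $\mu_X(h)$ to $\bot$, each followed by its inner phase. Hence it is finite. Taking for $\mathcal Y$ all sets of agents, we see that $V$ is finite everywhere.

\emph{The rules.} We choose $\tau_X$ by induction on $|X|$. Give the edge $(n,r)$ of $G_X$ the cost $c(n,r)$ plus the cost of the inner phase that follows $\sigma$. This involves only rules $\tau_Y$ with $Y\subsetneq X$. It does not depend on the earlier history, because $(n,r)$ is $Y$-crossing and so empties $\mu_Y$. Let $\tau_X$ be the rule of Lemma~\ref{lem:graph} for this graph game, with owners as in the negotiation. The resulting profile is computable.

\emph{Optimality.} Let $h$ enable an $X$-atom $n$ owned by $p$, and let $r\in R_n$. Let $u$ be an $X$-block from $h$. Let $u'$ consist of $(n,r)$ followed by a maximal $\sigma$-continuation within $X$. Their costs are those of the two corresponding continuations of $\mu_X(h)$ in $G_X$, so $c_p(u)\le c_p(u')$ by stability. To obtain (\ref{eq:one}), it remains to show that $V(hu)=V(hu')$.

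By Lemma~\ref{lem:structure}(c), the histories $hu$ and $hu'$ reach the same marking. Consider the memory $\mu_Y$ for a set $Y$.
\begin{itemize}
\item If $Y\subseteq X$, then no atom within $Y$ is enabled at this marking. So the next event with a party in $Y$ is $Y$-crossing, and $\mu_Y$ is emptied before it is used again.
\item If $Y\cap X=\emptyset$ or $X\subsetneq Y$, then neither $u$ nor $u'$ changes $\mu_Y$.
\item Otherwise $n$ is $Y$-crossing and $u,u'$ contain no $Y$-event, so $\mu_Y$ is empty after both.
\end{itemize}
Hence $hu$ and $hu'$ have the same $\sigma$-continuations.
\end{proof}

\begin{corollary}\label{cor:poly}
For games on sound deterministic negotiations the following hold.
\begin{enumerate}[(a)]
\item If atoms with the same parties have the same owner, as in coalition games, then an equilibrium that selects one fixed outcome per atom can be computed in polynomial time.
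\item If every outcome that can occur twice in a history has cost zero for all players, then there is an equilibrium whose decisions $\sigma(h,n)$ can be computed in time polynomial in the size of the game and of $h$.
\end{enumerate}
\end{corollary}

Part (b) covers acyclic negotiations. It also covers games in which only \emph{concluding outcomes}, those sending some party to $n_f$, carry costs.

\begin{proof}
Let $\varphi$ be the union of the choices of Lemma~\ref{lem:graph} for all $G_X$. The inner phases that define edge costs start with empty memories and contain no deviation, so they follow $\varphi$. The termination argument applies to the rules that always follow $\varphi$. So no atom occurs twice in such a phase, since its parties would then stay on cycles forever. Hence each edge of $G_X$ and its cost are found by simulating at most $|N|$ steps. It remains to solve the graph games.

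(a) Each $G_X$ has a single owner. Take for $\varphi$ a tree of shortest paths to $\bot$ for this owner, and always follow it.

(b) An edge on a cycle of $G_X$ has cost zero, because the cycle can be run twice. Treat the strongly connected components bottom-up, restarting the rule whenever a new component is entered. Replace each edge leaving the current component by an edge to $\bot$, and add to its cost that of the $\varphi$-path from its target. Now the cost of a path to $\bot$ is the cost of its last edge $e$. The path is admissible iff it visits only vertices $v$ whose owner pays at most $\lambda(v)$ for $e$. So the values $U$, the updates and the plans of Lemma~\ref{lem:graph} are found by graph search. Each $\lambda(v)$ takes at most one finite value per edge, so there are polynomially many updates.
\end{proof}

\section{The Threshold Problem}\label{sec:threshold}

The equilibrium of Theorem~\ref{thm:exist} forgets what happened inside a block. Better equilibria may have to remember it, in order to punish deviations later. When two loops run concurrently, the punishment depends on two numbers of iterations, and the incentives constrain it in both directions.

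\begin{theorem}\label{thm:undec}
The threshold problem for games with positive costs on sound deterministic negotiations is $\Pi^0_1$-complete. It is $\Pi^0_1$-hard, and hence undecidable, already
\begin{enumerate}[(a)]
\item for games with two agents and two players, and
\item for individual games with four agents.
\end{enumerate}
\end{theorem}

A \emph{tile set} is a set $\{1,\dots,k\}$ with a horizontal and a vertical compatibility relation. A \emph{tiling} assigns a tile to each point of $\Nat^2$ so that adjacent tiles are compatible. It is $\Pi^0_1$-complete to decide whether there is a tiling with tile $1$ at the origin, by Wang's simulation of Turing machines (see \cite{BGG}). Without the condition at the origin the problem is still undecidable \cite{Berger}.

An incentive constraint compares just two numbers. So we first express tilings with a single inequality between adjacent cells. A \emph{pattern} of period $m\ge2$ is a family of nonempty sets $C_{\alpha,\beta}\subseteq\{0,1,2\}^2$, for $0\le\alpha,\beta<m$. A \emph{solution} is a pair of maps $\xi,\eta\colon\Nat^2\to\{0,1,2\}$ such that for all $i,j$,
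\begin{gather*}
(\xi(i,j),\eta(i,j))\in C_{i\bmod m,\,j\bmod m},\\
\xi(i,j)\le\xi(i+1,j)+1,\qquad \eta(i,j)\le\eta(i,j+1)+1.
\end{gather*}

\begin{lemma}\label{lem:pattern}
From a tile set one can compute a pattern such that every tiling yields a solution, and from every solution a tiling can be computed. In both directions, the tile at the origin is $1$ iff $\xi(0,0)\le1$.
\end{lemma}

\begin{proof}
Let $m=3k+1$ and cut $\Nat^2$ into $m\times m$ squares. Name the first $2k$ columns of a square $a_1,\dots,a_k,b_1,\dots,b_k$. Name its rows, from the bottom, $c,d_1,\dots,d_k,e_1,\dots,e_k,f_1,\dots,f_k$.

A \emph{horizontal wire} is an interval of a row. Each of its cells must be \emph{off}, meaning $\xi=0$, or \emph{on}, meaning $\xi=2$; in its last cell, on means $\xi=1$ instead. The inequality for $\xi$ then says exactly that a wire which is on stays on up to its right end. Vertical wires are defined in the same way with $\eta$, and run upwards. For each tile $t$, each square has five wires:
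\begin{itemize}
\item $A_t$ runs through the square in column $a_t$;
\item $D_t$ and $E_t$ run through the square in rows $d_t$ and $e_t$;
\item $B_t$ runs in column $b_t$, from row $e_1$ to row $d_k$ of the square above;
\item $F_t$ runs in row $f_t$, from column $b_1$ to column $a_k$ of the square to the right.
\end{itemize}
On the border of $\Nat^2$ we keep the parts of wires that would come from missing squares.

In the cell $(a_t,c)$ we allow the pairs $\mathit{pass}=(2,0)$, $\mathit{choose}=(1,2)$ and $\mathit{done}=(0,0)$, except that \emph{done} is forbidden for $t=1$ and \emph{pass} for $t=k$. In every other cell on no horizontal wire we require $\xi=1$. In every cell on no vertical wire we require $\eta=1$. Finally, we impose the following conditions where wires cross.
\begin{center}
\begin{tabular}{ll}
cell & condition\\\hline
$(a_t,d_t)$ & if $A_t$ is on, so is $D_t$\\
$(a_t,e_t)$ & if $A_t$ is on, so is $E_t$\\
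$(b_t,e_t)$ & if $E_t$ is on, so is $B_t$\\
$(b_t,f_t)$ & if $B_t$ is on, so is $F_t$\\
$(a_t,f_s)$ & if $A_t$ and the left square's $F_s$ are on, then $t$ may stand to the right of $s$\\
$(b_s,d_t)$ & if $D_t$ and the lower square's $B_s$ are on, then $t$ may stand above $s$
\end{tabular}
\end{center}
Each condition concerns a single cell, so this defines a pattern.

In a solution, \emph{pass} cannot be followed by \emph{done}. So each square contains a \emph{choose}; give the square the least $t$ that is chosen. This turns on $A_t$, and then $D_t,E_t,B_t,F_t$ from the listed crossings onwards. The last two conditions show that we obtain a tiling.

Conversely, given a tiling, turn on in each square the five wires of its tile $t$ along their whole length, and leave all other wires off. In the cells $(a_s,c)$ use \emph{pass} for $s<t$, \emph{choose} for $s=t$ and \emph{done} for $s>t$. This is a solution. In both directions, $\xi(0,0)\le1$ iff the cell at the origin is \emph{choose}.
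\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Membership in $\Pi^0_1$ is proved in the appendix. For hardness, fix a pattern of period $m$ and let $M=14m$. A \emph{deal} is a pair
\[
(x,y)=(7\alpha+2\xi,\;7\beta+2\eta)\qquad\text{with }(\xi,\eta)\in C_{\alpha,\beta}.
\]
A deal determines $\alpha,\beta,\xi,\eta$, and its entries are smaller than $M$.

\emph{The game.} There are four roles $\sL,\sL',\sR,\sR'$, and the agents form a left and a right team. For (a), each team is a single agent, Player 1 plays $\sL$ and $\sR'$, and Player 2 plays $\sR$ and $\sL'$. For (b), the roles are the agents, and the teams are $\{\sL,\sL'\}$ and $\{\sR,\sR'\}$.

The left team has atoms $n^{\sL}_\alpha$ and $n^{\sL'}_\alpha$ for $0\le\alpha<m$, owned by the indicated roles. Each has the outcomes \texttt{stop} and \texttt{go}. The outcome \texttt{go} moves the team along the cycle
\[
n^{\sL}_0\to n^{\sL'}_0\to n^{\sL}_1\to\dots\to n^{\sL'}_{m-1}\to n^{\sL}_0,
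\]
and \texttt{stop} moves it to an atom $n_J$ shared by all agents. A move of $\sL$ and the following move of $\sL'$ form a \emph{round}. Rounds are counted from $0$, so round $i$ uses the atoms with $\alpha=i\bmod m$. The right team has a cycle of the same form. The single outcome of $n_0$ sends the teams to $n^{\sL}_0$ and $n^{\sR}_0$.

At $n_J$, role $\sL$ offers a deal $(x,y)$. All agents move to an atom $n_{x,y}$, where $\sR$ accepts or rejects the offer, and then to $n_f$. This negotiation is sound and deterministic. Every outcome costs every player $1$, with the following exceptions.
\begin{center}
\begin{tabular}{ll}
outcome & cost\\\hline
\texttt{stop} at $n^{\sL}_\alpha$ & $\sL$ pays $2M-7\alpha$\\
\texttt{go} at $n^{\sL}_\alpha$ & $\sL'$ pays $4M$\\
\texttt{stop} at $n^{\sL'}_\alpha$ & $\sL'$ pays $2M$\\
outcomes of the right cycle & the same, with $\sR,\sR'$ in place of $\sL,\sL'$\\
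\texttt{accept} at $n_{x,y}$ & $\sL$ pays $1+x$, and $\sR$ pays $1+y$\\
\texttt{reject} at $n_{x,y}$ & $\sL$ pays $1+M$, and $\sR$ pays $1+y$
\end{tabular}
\end{center}
We use two facts throughout. From $n_J$ on, each player pays between $2$ and $M+2$. And since profiles are distributed, a deviation in one cycle does not change what happens in the other.

\emph{From a solution to an equilibrium.} Let $\sL$ and $\sR$ always stop, and let $\sL'$ and $\sR'$ always go. If the teams left their cycles in rounds $i$ and $j$, let $\sL$ offer
\[
\bigl(7(i\bmod m)+2\xi(i,j),\;\;7(j\bmod m)+2\eta(i,j)\bigr).
\]
Let $\sR$ accept this deal and reject every other one.

We check (\ref{eq:one}). Role $\sR$ is indifferent between accepting and rejecting, and $\sL$ loses by changing the offer. In the left cycle, $\sL'$ pays $2$ by going, since $\sL$ stops next, and pays $2M\ge M+2$ by stopping. Finally consider $\sL$ in round $i$, and let $j$ be the round in which the right team has left or will leave its cycle. Apart from costs common to both choices, stopping costs $2M+2\xi(i,j)$ and going costs $2+2M+2\xi(i+1,j)$. So stopping is optimal. The right cycle is symmetric.

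\emph{From an equilibrium to a solution.} Let $\sigma$ be an equilibrium in which $\sL$ and $\sR$ stop in round $0$. Suppose that $\sigma$ tells $\sL$ to stop in round $i$. Then it tells $\sL'$ to go in round $i$. Otherwise $\sL$ could go, and pay $2$ in the cycle instead of $2M-7\alpha>M+2$. But then $\sigma$ tells $\sL$ to stop in round $i+1$. Otherwise $\sL'$ could stop, and pay $2M$ in the cycle instead of at least $4M$. By induction $\sL$ always stops and $\sL'$ always goes. The same holds for $\sR$ and $\sR'$.

Consider the history in which $\sL$ stops in round $i$ and $\sR$ stops in round $j$. Write the costs of its $\sigma$-continuation for $\sL$ and $\sR$ as $2+x(i,j)$ and $2+y(i,j)$. We have
\[
x(i,j)=7s(i,j)+2\xi(i,j)
\]
for unique $\xi(i,j)\in\{0,1,2\}$ and $s(i,j)\in\{0,\dots,m-1\}\cup\{2m\}$. The value $2m$ means that the offer is rejected.

Fix $j$ and put $e_i=s(i,j)-(i\bmod m)$. Apply (\ref{eq:one}) to the history in which $\sR$ has stopped in round $j$ and $\sL$ is to move in round $i$. It gives
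\begin{equation}\label{eq:row}
7e_i+2\xi(i,j)\le 7e_{i+1}+2\xi(i+1,j)+2.
\end{equation}
Hence $e_i\le e_{i+1}$. The sequence $(e_i)$ is bounded, so it is eventually constant. From then on $s(i,j)$ runs through $m$ consecutive values, which can only be $0,\dots,m-1$. So the constant is $0$. Since $e_0\ge0$, all $e_i$ are $0$.

Thus none of these offers is rejected, $s(i,j)=i\bmod m$, and (\ref{eq:row}) is the inequality required of $\xi$. The same argument for $\sR$ gives $y(i,j)=7(j\bmod m)+2\eta(i,j)$, where $\eta$ satisfies its inequality. Since $(x(i,j),y(i,j))$ is a deal, $(\xi,\eta)$ is a solution.

\emph{The threshold.} Let $\theta$ be $2M+6$ for the player of $\sL$, and $3M$ for the other players. These numbers are below $4M$, so in an equilibrium meeting $\theta$ both $\sL$ and $\sR$ stop in round $0$. When they do, the players of $\sL$ and $\sR$ pay $2M+4+2\xi(0,0)$ and $2M+4+2\eta(0,0)$, and any other player pays $5$. So some equilibrium meets $\theta$ iff some solution has $\xi(0,0)\le1$. Lemma~\ref{lem:pattern} completes the reduction.
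\end{proof}

\begin{corollary}\label{cor:uncomp}
In each of the classes (a) and (b) of Theorem~\ref{thm:undec}:
\begin{enumerate}[(i)]
\item there are a game and a threshold that is met by an equilibrium, but by no computable equilibrium;
\item no algorithm approximates, within any constant factor, the least sum of the players' costs in an equilibrium.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) We use Hanf's argument \cite{Hanf}. In Wang's simulation, let the bottom row carry an arbitrary read-only sequence of bits. Simulate a machine that halts iff this sequence fails to separate two fixed recursively inseparable enumerable sets. Then tilings with tile $1$ at the origin exist, and none is computable. Every equilibrium meeting the threshold computes such a tiling.

(ii) The proof of Theorem~\ref{thm:undec} remains valid if the cost $4M$ is replaced by any $K\ge4M$. If there is a tiling, some equilibrium has total cost at most $12M$. If there is none, then in every equilibrium $\sL$ or $\sR$ goes in round $0$, and the total cost is at least $K$. For large $K/M$, an approximation would decide whether a tiling exists, contradicting \cite{Berger}.
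\end{proof}

A negotiation has \emph{concurrent cycles} if from some reachable marking there are two nonempty sequences, involving disjoint sets of agents, that both lead back to this marking. The reduction cannot do without them. The proof is in the appendix.

\begin{theorem}\label{thm:dec}
The threshold problem is decidable for games with positive costs on sound deterministic negotiations without concurrent cycles.
\end{theorem}

So both numbers in Theorem~\ref{thm:undec}(a) are optimal. With one agent there are no concurrent cycles. With one player every equilibrium has minimal cost, and Corollary~\ref{cor:poly}(a) applies.

\section{The Threshold Problem for Sequential Equilibria}\label{sec:seq}

Inequality (\ref{eq:row}) requires $\sL$ to act optimally after deviations of $\sR$ that $\sL$ cannot have seen. An agent may instead assume that all decisions outside its causal past follow the profile. This is the limit belief when deviations are rare and independent, as in \cite{KW}.

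\begin{definition}
A profile of an individual game is a \emph{terminating sequential equilibrium} if $V$ is finite at every history and, for every decision point $(q,n)$, the owner of $n$ has no profitable deviation at $q$.
\end{definition}

Every equilibrium is of this kind, so such profiles exist by Theorem~\ref{thm:exist}.

\begin{theorem}\label{thm:np}
For individual games on sound deterministic negotiations, it is NP-complete to decide whether some terminating sequential equilibrium meets a given threshold.
\end{theorem}

The proof replaces the profile by one number per atom. The \emph{cone} of an event $e$ in a terminating sequence consists of $e$ and the events causally above it. Suppose that the sequence starts at a reachable marking and that $e$ is an occurrence of $n$. We can move the cone to the end of the sequence. By persistence, the marking before it then enables only $n$, so it is $\vx_n$.

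Given $\lambda\colon N\setminus\{n_f\}\to\Nat\cup\{\infty\}$, call a terminating sequence \emph{admissible} if the cone of every occurrence of an atom $n$ costs the owner of $n$ at most $\lambda(n)$.

\begin{lemma}\label{lem:lambda}
In an individual game, some terminating sequential equilibrium meets $\theta$ iff there is a map $\lambda$ with the following properties.
\begin{enumerate}[(i)]
\item Some admissible sequence from $\vx_0$ has cost at most $\theta$.
\item For every outcome $(n,r)$ and natural number $b\le\lambda(n)$, there is a sequence $(n,r)w$ from $\vx_n$, with $w$ admissible, that costs the owner of $n$ at least $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma$ be a profile with finite $V$. Call a history $h$ \emph{$n$-focused} if it enables $n$ and all its events outside $q=h\past n$ follow $\sigma$. These events form a $\sigma$-continuation of both $q$ and $q(n,r)$. So (\ref{eq:one}) holds for $h$ and $n$ iff it holds for $q$ and $n$. Moreover, following $\sigma$ at all other atoms extends $q$ to an $n$-focused history that reaches $\vx_n$.

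During a deviation of the owner of $n$ at $q$, the history is $n'$-focused whenever this agent moves at an atom $n'$. Indeed, both $q$ and the agent's earlier moves lie in its causal past. Summing as in Lemma~\ref{lem:onestep}, we find that $\sigma$ is a terminating sequential equilibrium iff (\ref{eq:one}) holds at all decision points.

\smallskip\noindent($\Rightarrow$): Let $\lambda(n)$ be the supremum of $V_p(h)$ over the $n$-focused histories $h$ that reach $\vx_n$, where $p$ owns $n$. For such an $h$, let $w$ be a maximal $\sigma$-continuation of $h(n,r)$. By (\ref{eq:one}), the sequence $(n,r)w$ costs $p$ at least $V_p(h)$.

Let $e$ be an event of $w$, at an atom $n'$. It lies above this occurrence of $(n,r)$, since $\vx_n$ enables only $n$. So all events of $h(n,r)w$ that do not follow $\sigma$ lie below $e$. Removing the cone of $e$ therefore leaves an $n'$-focused history that reaches $\vx_{n'}$, and the cone is its maximal $\sigma$-continuation. Hence $w$ is admissible, which proves (ii). The same argument for the $\sigma$-continuation of the empty history proves (i).

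\smallskip\noindent($\Leftarrow$): We build a tree of terminating histories, called \emph{plans}. We identify an event with its decision point and its outcome. The root is the sequence in (i), and all its events are \emph{fresh}. Let $e$ be a fresh event of a plan $\pi$, at an atom $n$, and let $r$ be another outcome of $n$. The child $\pi[e,r]$ replaces the cone of $e$ by a sequence $(n,r)w$ from (ii) that costs the owner of $n$ at least as much. This is possible because fresh events come from admissible sequences. The new event $(n,r)$ is the \emph{mark} of the child, and the events of $w$ are its fresh events.

We claim that a decision point $(q,n)$ belongs to a fresh event in at most one plan. Let $\pi_0,\dots,\pi_k$ be the branch leading to such a plan. The marks $d_1,\dots,d_k$ of $\pi_1,\dots,\pi_k$ form a causal chain in $q$. For $j<k$, the mark $d_{j+1}$ is not an event of $\pi_j$, while every event of $\pi_k$ outside its cone is. So $d_{j+1}$ is the least event of $q$ that is not in $\pi_j$. On the other hand, all events of $q$ are in $\pi_k$. Thus $q$ determines the branch, which proves the claim.

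Call the decision points of fresh events \emph{planned}. At a planned point, let $\sigma$ choose the outcome of the fresh event. Elsewhere let it agree with an equilibrium $\sigma^*$ from Theorem~\ref{thm:exist}. Every decision point in a plan is planned, so every point below a planned point is planned. The events of a plan that do not follow $\sigma$ are exactly the marks on its branch. In particular, $\sigma$ produces the root plan and meets $\theta$.

In a $\sigma$-continuation of a history $h$, an event at a planned point is fresh in the root or in a plan whose mark lies in $h$. There are finitely many such events. After the last one the continuation follows $\sigma^*$, so it is finite. Hence $V$ is finite everywhere.

It remains to check (\ref{eq:one}) at a decision point $(q,n)$. If it belongs to a fresh event $e$ of $\pi$, then $\sigma$ completes $q$ to $\pi$, and it completes $q(n,r)$ to $\pi[e,r]$ for every other outcome $r$. So (\ref{eq:one}) holds. If the point is not planned, extend $q$ to an $n$-focused history that reaches $\vx_n$. No point in any continuation of this history is planned, so (\ref{eq:one}) is inherited from $\sigma^*$.
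\end{proof}

The sequences in this lemma may be exponentially long. In the appendix we describe them by integer linear systems of polynomial size, which proves Theorem~\ref{thm:np}.

\section{Conclusions}

Soundness and determinism guarantee that players with additive nonnegative costs, who all want the negotiation to end, have a distributed profile that is subgame perfect under every scheduler. In contrast to the zero-sum games of \cite{EH}, these assumptions do not make it decidable which costs can be achieved: two concurrent loops suffice for undecidability. In individual games, passing to terminating sequential equilibria brings the problem down to NP.

We leave two questions open. Our reduction gives different owners to atoms with the same parties, so it does not settle the threshold problem for coalition games. We also do not know whether an equilibrium can be found in polynomial time outside the cases of Corollary~\ref{cor:poly}.

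\appendix
\section{Appendix}

\subsection{Proofs of Section \ref{sec:threshold}}

Fix a game with positive costs, a threshold $\theta$, and the bound $B$ of Lemma~\ref{lem:onestep}. A \emph{labeling} assigns to each history $h$, up to $\equiv$, a vector $v(h)$ with entries in $\{0,\dots,B\}$, and an outcome $s(h,n)$ for each atom $n$ enabled by $h$. It is \emph{correct} if:
\begin{itemize}
\item $s(h\ell,n)=s(h,n)$ whenever $\ell$ is an outcome of another enabled atom;
\item $v(h)=0$ if $h$ is terminating, and $v(h)=c(\ell)+v(h\ell)$ for each $\ell=(n,s(h,n))$;
\item $v$ satisfies (\ref{eq:one}) in place of $V$, and $v(\varepsilon)\le\theta$.
\end{itemize}
The first condition says that $s$ is a distributed profile. Since costs are positive, the second implies that $s$ terminates after every history and that $v=V$. By Lemma~\ref{lem:onestep}, a correct labeling exists iff some equilibrium meets $\theta$.

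\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:undec}]
Each history has finitely many possible labels, and each constraint involves finitely many histories. By compactness, there is no correct labeling iff some finite set of constraints is unsatisfiable. This is semidecidable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Let $K$ be $|N|$ times the number of markings. We claim that each reachable marking $\vx\ne\vx_f$ enables an atom $\kappa(\vx)$ such that every sequence from $\vx$ avoiding $\kappa(\vx)$ has length at most $K$.

Put $\vy_0=\vx$. As long as $\vy_{j-1}\ne\vx_f$, pick an atom $n_j$ enabled at $\vy_{j-1}$ and let $X_j=P_{n_j}$. Let $\vy_j$ be the marking reached by the finite maximal sequences within $X_j$. By Lemma~\ref{lem:structure} this is well defined and stops after $k\le|N|$ steps. By persistence, every terminating sequence from $\vx$ is equivalent to some $b_1\cdots b_k$, where $b_j$ is a maximal sequence within $X_j$ from $\vy_{j-1}$. Each $b_j$ starts with an outcome of $n_j$.

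Let $\prec$ be the order on indices generated by $i\prec j$ for $i<j$ with $X_i\cap X_j\ne\emptyset$. If $i\prec j$, then the first event of $b_i$ lies below all events of $b_j$. Call $j$ \emph{cyclic} if there is an infinite sequence within $X_j$ from $\vy_{j-1}$. If $j$ is not cyclic, then $b_j$ repeats no marking.

Suppose that two cyclic indices $i$ and $j$ are incomparable. The sequences $b_l$ with $l\prec i$ or $l\prec j$ form a prefix after which both $n_i$ and $n_j$ are enabled, and $X_i\cap X_j=\emptyset$. Running each of the two groups until it reaches a cycle gives concurrent cycles, which is excluded.

So the cyclic indices form a chain. Choose a $\prec$-minimal index $l$ that is below or equal to all of them, and put $\kappa(\vx)=n_l$. This atom is enabled at $\vx$. A finite sequence avoiding it extends to a terminating sequence, and contains no event of the cyclic $b_j$ of that sequence. This proves the claim. A suitable $\kappa$ can be found by searching the finite graph of markings.

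Call a history \emph{canonical} if each step uses the atom $\kappa(\vx)$ of the current marking $\vx$. The canonical histories form a regular tree. Given any history, repeatedly move the next occurrence of $\kappa(\vx)$ to the front of the remaining events. This shows that the history is equivalent to $gu$, where $g$ is canonical and $u$ avoids the atom that $\kappa$ selects after $g$, if there is one. The node $g$ and the class of $u$ depend only on the class of the history, and $|u|\le K$. Appending one outcome to the history extends $g$ by at most $K+1$ steps.

Store the label of $gu$ at the node $g$, in a table indexed by the class of $u$. There are finitely many possible tables. Each correctness condition relates a node to its descendants at depth at most $K+1$, in a way that depends only on the marking at the node; the threshold is checked at the root. So the correct labelings are recognized by a finite automaton on infinite trees that we can construct, and its emptiness is decidable.
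\end{proof}

\subsection{Proofs of Section \ref{sec:seq}}

We first characterize how often each outcome can occur in a sequence. The proof adapts the classical last-exit argument for Euler tours.

\begin{lemma}\label{lem:flow}
Let $\vx$ be a reachable marking of a sound deterministic negotiation, and let $\vy$ be a marking. Let $z$ assign a natural number to each outcome, and call an atom \emph{used} if $z$ is positive on one of its outcomes. Some sequence from $\vx$ to $\vy$ contains each outcome $\ell$ exactly $z(\ell)$ times iff the following hold.
\begin{enumerate}[(a)]
\item For each agent $a$, take the edge $n\to\delta(n,a,r)$ with multiplicity $z(n,r)$, for all outcomes $(n,r)$ with $a\in P_n$. Then at each atom $n$, outdegree minus indegree equals $[n=\vx(a)]-[n=\vy(a)]$.
\item One can choose for each used atom $n$ an outcome $\mathit{last}(n)$ on which $z$ is positive, such that for each agent $a$, following these outcomes from any used atom with party $a$ leads $a$ to $\vy(a)$.
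\end{enumerate}
\end{lemma}

\begin{proof}
Given a sequence, (a) holds because each agent follows a path. For (b), take the outcome of the last occurrence of each atom. It sends $a$ to $\vy(a)$ or to an atom whose last occurrence is later.

Conversely, give each used atom $n$ a list of its outcomes, with multiplicities $z$ and with $\mathit{last}(n)$ at the end. Call an atom \emph{open} while its list is nonempty. Starting at $\vx$, let enabled open atoms occur as long as possible, each time removing the first entry of the list and using it as the outcome. Let $\vx'$ be the marking reached. The remaining entries satisfy (a) with $\vx'$ in place of $\vx$.

Let $a$ be a party of an open atom. We claim that $\vx'(a)$ is open. Otherwise (a) implies that $\vx'(a)=\vy(a)$ and that no remaining edge of $a$ enters this atom. Every open atom still holds its last outcome, and by (a) this outcome sends $a$ to an open atom again. So following the last outcomes never leads $a$ to $\vy(a)$, contradicting (b).

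Hence all parties of open atoms wait at open atoms, none of which is enabled. None of these agents can ever move again. By soundness there is no open atom, and then $\vx'=\vy$ by (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
A \emph{shape} from a reachable marking describes a terminating sequence cut into at most $|A|(|N|+1)$ segments. For each segment it gives the end marking, the set of outcomes that occur, and a choice of last outcomes satisfying Lemma~\ref{lem:flow}(b). The multiplicities of these outcomes are positive integer unknowns, subject to the linear equations of Lemma~\ref{lem:flow}(a). By that lemma, every solution is realized by a sequence.

For an atom $n$ used in the shape, define a set $J(n)$ of segments. It is the least set that contains the first segment using $n$, and every segment that shares an agent with an earlier member. We add the linear constraint that the segments in $J(n)$ cost the owner of $n$ at most $\lambda(n)$. These segments contain the cone of every occurrence of $n$. So every solution is realized by an admissible sequence.

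Conversely, every admissible sequence is equivalent to one that arises in this way. Label each event with the set of atoms whose first occurrence is below or equal to it. Labels grow along the events of each agent, so there are at most $|A|(|N|+1)$ different labels. Sort the events by a linear order on labels that extends inclusion, keeping the order of events with equal labels. This gives an equivalent sequence, and we take one segment per label. If two segments share an agent, the label of the earlier one is contained in that of the later one. So every segment of $J(n)$ has $n$ in its label, and lies in the cone of the first occurrence of $n$. The constraints therefore hold.

We can now check the condition of Lemma~\ref{lem:lambda}. Guess the markings $\vx_n$, and certify that they are reachable by Lemma~\ref{lem:flow}. Guess the atoms with $\lambda(n)=\infty$, and treat the other values of $\lambda$ as unknowns. Guess one shape for (i), and one shape for each outcome $(n,r)$ in (ii). The cost bound in (i) is linear. If $\lambda(n)$ is finite, then (ii) is needed only for $b=\lambda(n)$, which is again a linear condition.

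If $\lambda(n)=\infty$, then (ii) asks for unbounded costs. Since there are finitely many shapes, one shape must provide them. The cost is unbounded on the integer solutions of its system iff there is an integer solution and the homogeneous system, with all constants and all finite values of $\lambda$ replaced by $0$, has an integer solution of positive cost.

Altogether we obtain an integer linear system of polynomial size. Its solvability is in NP \cite{Schrijver}.

For hardness we use \textsc{Partition}, as is done for graph games in \cite{AAB}. Take three agents that pass together through one atom for each input number. The third agent owns all atoms and pays nothing. Each atom has two outcomes, which charge its number to the first or to the second agent. Every profile is a terminating sequential equilibrium. One of them keeps both costs at most half of the total iff a partition exists.
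\end{proof}

\end{document}
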